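# Load Cycles Can Select the Destination of Local Search in Penalized Fixed-Voltage Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

When optimal power flow (OPF) is re-solved by local search under a varying load, trajectories that start at different local solutions have been observed to merge. We ask whether a load cycle fixed in advance can force all trajectories to merge, and at which solutions. We study AC OPF with fixed voltage magnitudes, lossy lines, a generator at every bus, penalized generation limits, and no line limits. Suppose that the solver does not cross cost barriers. We prove that on every connected network, each isolated local solution satisfying an explicit angle condition is the common limit of all trajectories after some cycle of active and reactive loads. This solution may be global or spurious. When all lines have the same X/R ratio, a simpler mechanism works for every descent solver. Slowly raising the active loads, one bus at a time and in any order, to a sufficiently high common marginal cost brings every trajectory to the global solution at that peak. For $n$ buses with bounded degrees and parameters, a height and a duration of order $n^2$ suffice. Raising all loads together can fail at every height. The loads required by both constructions are large and should be regarded as synthetic.

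**Index Terms**

Optimal power flow, time-varying optimization, spurious local minima, synchronization

## I. Introduction

The AC power flow equations give OPF local solutions that are not global. Such spurious solutions arise, for example, from power circulating around loops [2], and they have recently been reported in unmodified benchmark networks [3]. An operator who warm-starts each OPF at the previous solution may therefore remain at a poor operating point.

Mulvaney-Kemp, Fattahi, and Lavaei [1] found that load variation can correct this. In their experiments, trajectories from 16 local solutions merge at the best one. They explain this through an analogy with stochastic gradient methods, assuming that a smoothed objective is one-point strongly convex. They also suggest solving a static OPF by sending the load around a synthetic cycle, but regard the derivation of load sequences with a convergence guarantee as intractable.

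The general theory of time-varying optimization in [4], [5] gives sufficient conditions for escape. These rely on the inertia created by the ramping penalty and on properties of the landscape, such as dominance of the global trajectory, that have not been established for general power networks. Tracking methods [6], [7] and the homotopy method of [8] must start at or near the desired solution. Zhou and Low [9] give conditions under which spurious solutions do not exist at all. Zhang and Zhang [10] escape them numerically by minimizing a partial Lagrangian. To our knowledge, no earlier result supplies a load sequence that works from every initial point on an arbitrary meshed network.

In this paper, we treat the load as an open-loop input and ask:

*Which local solutions can a load cycle make the common destination of all trajectories?*

We work in the fixed-voltage model of [1, Sec. IV-C], with the reactive power penalty of [1, Sec. IV-B] and with positive line resistances. We obtain three results.

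1. On every connected network, the destination can be any isolated local solution that satisfies one of two angle conditions, provided the solver does not cross cost barriers (Theorem 1 and Corollary 1). The cost of the solution plays no role. For a class of target loads, the global solution is reached without being known beforehand (Section III-B).
2. If the X/R ratio is uniform, any sufficiently high and slow *staggered* peak, ending at a common marginal cost, leads every descent solver to the global solution at the peak (Theorem 2). The bounds on its height and duration are explicit and polynomial.
3. Neither the size of the variation nor the existence of an easy instant determines the outcome. On a ring, slow proportional variation fails at every amplitude (Proposition 2). On another family, all trajectories merge although every instant has exponentially many local solutions (Proposition 3).

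Both theorems hold with or without a ramping penalty, and neither assumes convexity of the landscape.

Our starting point is that a large load makes the objective resemble a Lagrangian, whose usefulness for escaping was observed in [10]. This Lagrangian is a Kuramoto energy with phase shifts. Without shifts, such energies have twisted local minima on rings [11] and no spurious minima on sufficiently dense graphs [12]. The idea of removing spurious minima by weighting the vertices very unequally goes back to Canale, Monzón, and Robledo [13], who do so by replicating vertices. The difficulty here is that unequal prices also create phase shifts, and that the weights must be brought back without the trajectory falling into a new spurious solution.

## II. Mathematical Model of Time-Varying OPF

### A. Unconstrained Model with Fixed Voltage Magnitudes

Consider a connected network with $n\ge2$ buses, each with a generator and unit voltage magnitude. Line $ij$ has admittance $y_{ij}e^{-\mathrm i\phi_{ij}}$, where $y_{ij}>0$ and $0\le\phi_{ij}<\pi/2$. Its X/R ratio is $\tan\phi_{ij}$ and its conductance is $g_{ij}=y_{ij}\cos\phi_{ij}$. Set
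$$Y_i=\sum_{j\sim i}y_{ij},\qquad Y=\max_iY_i,\qquad y_*=\min y_{ij},\qquad g_*=\min g_{ij}.$$
For a vector $h$, write $h_{ij}=h_i-h_j$ and $\operatorname{osc}h=\max_ih_i-\min_ih_i$. Angle vectors $\theta$ are taken modulo $2\pi$ and modulo a common rotation. The injections are
$$p_i(\theta)+\mathrm iq_i(\theta)=\sum_{j\sim i}y_{ij}e^{\mathrm i\phi_{ij}}\big(1-e^{\mathrm i\theta_{ij}}\big).$$
For the load $d=(P,Q)\in\mathbb R^{2n}$, OPF minimizes
$$\Gamma(\theta;d)=\sum_i\big[c_i(p_i(\theta)+P_i)+\hat c_i(q_i(\theta)+Q_i)\big].\tag{1}$$

*Assumption 1:* The functions $c_i$ and $\hat c_i$ are convex. Their derivatives are $a$-Lipschitz and map $\mathbb R$ onto $\mathbb R$.

This assumption is in force throughout. It holds for linear or convex quadratic costs when the upper and lower generation limits are penalized quadratically, as in [1].

### B. Discrete Local Trajectories

Fix a ramping parameter $\alpha\ge0$ and loads $d^1,d^2,\dots$. With bus $n$ as the angle reference, let
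$$\Phi_k(\theta)=\Gamma(\theta;d^k)+\alpha\sum_{i<n}\operatorname{dist}(\theta_i,\theta_i^{k-1})^2,$$
where dist is the distance on the circle.

*Definition 1:* A *trajectory* is a sequence in which $\theta^0$ is arbitrary and each $\theta^k$ is a local minimizer of $\Phi_k$ with $\Phi_k(\theta^k)\le\Phi_k(\theta^{k-1})$. It is *connected* if, for each $k$, some path from $\theta^{k-1}$ to $\theta^k$ stays in $\{\Phi_k\le\Phi_k(\theta^{k-1})\}$.

A solver that descends to a local minimizer along a continuous curve produces a connected trajectory. When several minimizers are admissible, the choice may be adversarial.

### C. Loads as Prices

Define the complex marginal cost $\lambda_i(d)=c_i'(P_i)-\mathrm i\hat c_i'(Q_i)$. By Assumption 1, every vector in $\mathbb C^n$ equals $\lambda(d)$ for some load. For a price vector $z\in\mathbb C^n$, let
$$E_z(\theta)=-\sum_i\sum_{j\sim i}y_{ij}\operatorname{Re}\big(z_ie^{\mathrm i(\phi_{ij}+\theta_{ij})}\big).\tag{2}$$
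Up to a constant, this is $\sum_i\operatorname{Re}\big(z_i(p_i+\mathrm iq_i)\big)$. For $B\ge0$, put
$$M_B=2\sum_iY_i(B+3aY_i)+2\pi\alpha n.$$

*Lemma 1:* Suppose that $\|\lambda(d^k)-\kappa z\|_\infty\le B$ with $\kappa>0$, and let $\epsilon=M_B/\kappa$. Then $\Gamma(\cdot;d^k)=\kappa(E_z+F)$, where the derivative of $F$ along any line $\theta+th$ is bounded by $\epsilon\operatorname{osc}h$ and is Lipschitz with constant $\epsilon(\operatorname{osc}h)^2$. In particular, $\max F-\min F\le2\pi\epsilon$. Every trajectory satisfies, for all $h\in\mathbb R^n$,
$$|DE_z(\theta^k)[h]|\le\epsilon\operatorname{osc}h,\qquad D^2E_z(\theta^k)[h,h]\ge-\epsilon(\operatorname{osc}h)^2,\tag{3}$$
$$E_z(\theta^k)\le E_z(\theta^{k-1})+2\pi\epsilon,\tag{4}$$
$$\|\nabla\Gamma(\theta^k;d^k)\|^2\le4\alpha\big[\Gamma(\theta^{k-1};d^k)-\Gamma(\theta^k;d^k)\big].\tag{5}$$
For a connected trajectory, (4) holds along the whole path from $\theta^{k-1}$ to $\theta^k$.

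All proofs are in the appendices.

## III. Load Cycles on Arbitrary Networks

### A. The Escaping Period

Let $\Delta=\max\phi_{ij}-\min\phi_{ij}$, and let $R$ be the radius of the network graph.

*Definition 2:* An operating point $\theta^\dagger$ is *normal* with margin $\nu>0$ if at least one of the following holds:

- (N1) $\Delta+\operatorname{osc}\theta^\dagger\le\pi/2-6\nu$ for some real representative of $\theta^\dagger$.
- (N2) $\Delta+2\max_{i\sim j}\operatorname{dist}(\theta^\dagger_i,\theta^\dagger_j)\le\pi/4-6\nu$.

The flat point $\theta=0$ is normal on every network. Condition (N2) permits loop flows. It holds, for example, if every X/R ratio is at least $2.2$ and every line angle is at most $10^\circ$.

**Theorem 1:** Let $\theta^\dagger$ be normal with margin $\nu$. There are a constant $C$, depending only on $Y$, $y_*$, and $\nu$, and a continuous path $z:[0,1]\to\mathbb C^n$ with $\|z(t)\|_\infty\le1$, depending only on the line data, $\theta^\dagger$, and $\nu$, with the following property. Let $0<\eta\le1$ and
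$$\kappa\ge C^RM_0/\eta.$$
Let $0=t_1<\dots<t_T=1$ be a sufficiently fine partition, and choose loads with $\lambda(d^k)=\kappa z(t_k)$. Then every connected trajectory, from every initial point, satisfies $\operatorname{osc}(\theta^T-\theta^\dagger)\le\eta$ for a suitable representative.

**Corollary 1:** Let $\theta^\dagger$ be a normal local solution at a load $d^0$, isolated among the stationary points. There is a finite load cycle that begins and ends at $d^0$ such that, if the load then stays at $d^0$, every connected trajectory converges to $\theta^\dagger$.

The first load of the cycle has prices that decay geometrically with the distance from a central bus. This pins each layer of buses to the preceding layer and erases the initial condition. The remaining loads release the pinning while keeping the angles in a region where no local minimum can disappear. For fixed parameters and accuracy, the height $\kappa$ is polynomial in $n$ when $R=O(\log n)$. We do not bound $T$.

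Corollary 1 applies equally to global and spurious solutions. Merging is therefore no evidence of global optimality, even if it is observed from every initial point.

### B. The Tracking Period

The cycle in Corollary 1 is built from its destination, so it is not an algorithm for arbitrary OPF instances. For a class of loads, a standard tracking argument (compare [6], [8]) removes this dependence.

Call a load $d$ *regular* if it has a unique global solution and, on some ball around that solution, $\Gamma(\cdot;d')$ is strongly convex uniformly for $d'$ near $d$. Call $d$ *balanced* if all $\lambda_i(d)$ equal the same positive real number.

*Proposition 1:* The regular loads form an open set. Every balanced load is regular, with global solution $0$. Suppose that a continuous path of regular loads is sampled finely enough and then held at its endpoint. Then every trajectory with a sufficiently small initial optimality gap converges to the global solution at the endpoint.

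Now let $d^0$ be joined to a balanced load by a path of regular loads. Apply Theorem 1 with $\theta^\dagger=0$ and small $\eta$, switch to the balanced load, and follow the path to $d^0$. Every connected trajectory converges to the global solution at $d^0$. The prices of the escaping period depend, up to scale, only on the line data.

## IV. Staggered Load Peaks

### A. Theoretical Analysis

For a uniform X/R ratio, a much simpler input suffices. Set
$$\delta=\frac{g_*}{6200\,n}.$$

*Definition 3:* A *staggered schedule* is a sequence $s^0=0,s^1,\dots,s^T=\mathbf 1$ in $[0,1]^n$ such that each $s^k$ has at most one coordinate in $(0,1)$ and
$$\sum_iY_i\,|s_i^k-s_i^{k-1}|\le\delta/4.$$

Such a schedule moves along the edges of the unit cube, whereas proportional variation moves along its diagonal.

**Theorem 2:** Suppose that all $\phi_{ij}$ are equal. Let $(s^k)$ be a staggered schedule, and let the loads satisfy
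$$\|\lambda(d^k)-\kappa s^k\|_\infty\le B\quad(1\le k\le T),\qquad\kappa\ge35M_B/\delta.$$
Then $d^T$ is regular; let $\theta^*$ be its global solution. If $\alpha=0$, every trajectory satisfies $\theta^T=\theta^*$. If $\alpha>0$ and the load is held at $d^T$, every trajectory converges geometrically to $\theta^*$.

The trajectories need not be connected. The buses may rise in any order, and a bus may fall back before rising again. The bound $B$ absorbs the base load and any bounded disturbance, whether random or adversarial. Only the active loads need to vary. Surjectivity in Assumption 1 is not used in the proof, so the case $\hat c_i=0$ of [1, Sec. IV-C] is covered.

If $Y$, $1/g_*$, $a$, $B$, and $\alpha$ are bounded, one can take $\kappa=O(n^2)$ and $T=O(n^2)$ on every topology. After the peak has been held long enough, Proposition 1 carries the conclusion along any path of regular loads.

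### B. Illustrative Example on a Ring

Consider a ring of $n\ge40$ identical lines of conductance $g$, with $c_i(x)=\hat c_i(x)=x^2/2$. Let $\Lambda=5nM_0/g$, and let $\vartheta_i=2\pi i/n$ be the loop flow.

*Proposition 2:* At the load $(\Lambda\mathbf 1,0)$, the point $\vartheta$ is a normal spurious local solution, isolated among the stationary points. Suppose that $Q^k=0$, that $P_i^k\ge\Lambda$, and that each $P_i^k$ changes by at most 10% per step. Assume one of the following:

1. At each time, all buses have the same load.
2. The lines are purely resistive, and $\max_iP_i^k\le\frac n{40}\min_iP_i^k$ at each time.

Then no connected trajectory starting at $\vartheta$ ever loses its winding around the ring or reaches the global solution.

One ring with one base load thus exhibits three behaviors:

- Slow proportional variation leaves the loop flow in place, however high the load rises.
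- A staggered peak, held and then lowered proportionally, sends every trajectory to the global solution.
- The cycle of Corollary 1 sends every connected trajectory to the loop flow, including those that began at the global solution.

Case 2 also shows that, in the worst case, slowly varying active loads above $\Lambda$ must create a price ratio between buses that grows at least linearly in $n$.

### C. Merging Without a Favorable Landscape

In the experiments of [1], the number of surviving trajectories equals the smallest number of local solutions found at any instant. These two numbers can differ exponentially.

*Proposition 3:* For every $N\ge1$, there are a network with $41N+1$ buses and a load cycle such that OPF has at least $3^{N-1}$ local solutions at every time, yet every trajectory converges to the global solution once the load is held at its final value.

## V. Conclusion

In the penalized fixed-voltage model, a load cycle can erase the initial condition of local search on any connected lossy network. For connected trajectories, it can then select any isolated normal local solution, regardless of its cost. With a uniform X/R ratio, a high and slow staggered peak selects the global solution at the peak, in polynomially many load steps for bounded parameters.

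These loads are far larger than the variations in the experiments of [1], and they may violate the penalized generation limits during the cycle. Our results therefore do not explain those experiments quantitatively. It remains open whether a polynomial height, or active loads alone, suffice for arbitrary X/R ratios, and whether the results extend to variable voltage magnitudes and hard constraints.

## Appendix A: Proof of Lemma 1

Up to a constant, $\kappa F$ is a sum of $2n$ terms $f(p_i(\theta))$ or $f(q_i(\theta))$, where $|f'(0)|\le B$ and $f'$ is $a$-Lipschitz. We have $|p_i|,|q_i|\le2Y_i$. Their first and second derivatives along $h$ are bounded by $Y_i\operatorname{osc}h$ and $Y_i(\operatorname{osc}h)^2$. Each term therefore satisfies the two stated derivative bounds with constant $Y_i(B+3aY_i)$. Any two angle vectors differ by some $h$ with $\operatorname{osc}h\le2\pi$, so $\max F-\min F\le2\pi\epsilon$.

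Choose the representative of $\theta^{k-1}$ nearest to $\theta^k$. The Euclidean proximal term majorizes the circular one, with equality at $\theta^k$. Hence $\theta^k$ remains a local minimizer when the Euclidean term is used. Its first two derivatives along $h$ at $\theta^k$ are bounded by $2\pi\alpha n\operatorname{osc}h$ and $2\alpha n(\operatorname{osc}h)^2$. The first- and second-order necessary conditions give (3).

Stationarity also gives $\nabla\Gamma=-2\alpha(\theta^k-\theta^{k-1})$, which together with the descent condition proves (5). Finally, $\Phi_k(\theta)\le\Phi_k(\theta^{k-1})$ implies $\Gamma(\theta;d^k)\le\Gamma(\theta^{k-1};d^k)$. This proves (4) and its version for paths. □

## Appendix B: Proof of Theorem 1 and Corollary 1

Below, $C$ denotes constants that depend only on $Y$, $y_*$, and $\nu$. Let $\sigma$ be the left-hand side of whichever of (N1) and (N2) is used. For each bus $i$, the angles $\phi_{ij}+\theta^\dagger_{ij}$ with $j\sim i$ lie in an arc of length $\sigma$. We can therefore choose $\chi_i$ and $\rho_{ij}\in[0,\sigma]$ with
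$$\rho_{ij}\equiv\chi_i+\phi_{ij}+\theta^\dagger_{ij}\pmod{2\pi}.$$

*Step 1: The final prices.* We construct $z^\dagger$ with $\|z^\dagger\|_\infty\le1$ such that
$$E_{z^\dagger}(\theta^\dagger+x)=-\sum_{\text{lines}}w_{ij}\cos(r_{ij}+x_{ij}),$$
where $w$ is symmetric, $r$ is antisymmetric, and
$$w_{ij}\ge C^{-R},\qquad|r_{ij}|\le\frac\pi2-\sigma-6\nu,\qquad\sum_{j\sim i}w_{ij}\sin r_{ij}=0.\tag{6}$$

Under (N1), choose $\beta$ with $|\beta+\phi_{ij}-\theta_i^\dagger-\theta_j^\dagger|\le\sigma$ on every line, and set $z_i^\dagger=e^{\mathrm i(\beta-2\theta_i^\dagger)}$. Adding the two terms of (2) for each line gives $r_{ij}=0$ and
$$w_{ij}=2y_{ij}\cos(\beta+\phi_{ij}-\theta_i^\dagger-\theta_j^\dagger)\ge2y_*\sin6\nu.$$

Under (N2), consider the irreducible Markov chain with rate $y_{ij}\sin(\rho_{ij}+\nu)$ from $i$ to $j$. Let $m$ be its stationary vector, scaled so that $\max_im_i=1$. The balance equations give $m_jY\ge m_iy_*\sin\nu$ for neighbors, so $m_i\ge C^{-R}$. Set $z_i^\dagger=m_ie^{\mathrm i(\chi_i+\nu)}$. Then
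$$w_{ij}e^{\mathrm ir_{ij}}=y_{ij}\big(m_ie^{\mathrm i(\rho_{ij}+\nu)}+m_je^{-\mathrm i(\rho_{ji}+\nu)}\big).$$
It follows that $|r_{ij}|\le\sigma+\nu\le\pi/2-\sigma-6\nu$ and $w_{ij}\ge C^{-R}$. The last condition in (6) is the balance equation.

*Step 2: The price path.* Let $o$ be a center of the graph, and let $\ell_i\le R$ be the distance from $o$ to $i$. Define
$$L=\frac{4Y}{y_*\sin\nu},\qquad\tau=(2L)^{-2},\qquad X=\{x:x_o=0,\ -\nu\le x_j\le\sigma+\nu\text{ for all }j\}.$$
For $x\in X$, let $z_i(t,x)=tz_i^\dagger+(1-t)\tau^{\ell_i}e^{\mathrm i(\chi_i-x_i)}$. Then
$$E_{z(t,x)}(\theta^\dagger+x+\xi)=-t\sum_{\text{lines}}w_{ij}\cos(r_{ij}+x_{ij}+\xi_{ij})-(1-t)\sum_i\sum_{j\sim i}\tau^{\ell_i}y_{ij}\cos(\rho_{ij}-x_j+\xi_{ij}).\tag{7}$$
Its derivative in $\xi_j$ at $\xi=0$ is
$$G_j(t,x)=t\sum_{i\sim j}w_{ji}\sin(r_{ji}+x_{ji})+(1-t)\sum_{i\sim j}y_{ij}\big[\tau^{\ell_i}\sin(x_j-\rho_{ij})+\tau^{\ell_j}\sin(\rho_{ji}-x_i)\big].$$
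We solve $G_j=0$ for $j\ne o$. The equation at $o$ then follows from $\sum_jG_j=0$.

Suppose that $x_j=\sigma+\nu$. By (6) and the monotonicity of the sine, the first sum is nonnegative. Bus $j$ has a neighbor at distance $\ell_j-1$ from $o$, so the second sum is at least $\tau^{\ell_j-1}(y_*\sin\nu-\tau Y)>0$. The signs are reversed when $x_j=-\nu$. Thus, for $t<1$, no solution lies on the boundary of $X$.

The Jacobian of the first sums is a grounded Laplacian with positive weights. In the Jacobian of the second sums, row $j$ has diagonal entry at least $\tau^{\ell_j-1}y_*\sin\nu$, and its other entries have total modulus at most $\tau^{\ell_j}Y$. The full Jacobian is therefore strictly diagonally dominant for $t<1$. It is also nonsingular for $t=1$, so its inverse is bounded on $[0,1]\times X$.

By (6), $x=0$ is an interior solution at $t=1$. The implicit function theorem continues it to smaller $t$. The curve has bounded speed and cannot reach the boundary, so it extends to a continuous solution $x(t)$ on $[0,1]$. Set
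$$z(t)=z(t,x(t)),\qquad\bar\theta(t)=\theta^\dagger+x(t).$$
Then $\|z(t)\|_\infty\le1$, the point $\bar\theta(t)$ is stationary for $E_{z(t)}$, and $\bar\theta(1)=\theta^\dagger$.

*Step 3: The first load erases the initial point.* Let $\epsilon=M_0/\kappa$, and write $\theta^1=\bar\theta(0)+\xi$ with $\xi_o=0$. At $t=0$, the terms of (7) involving $\xi_j$ sum to $-\operatorname{Re}(A_je^{-\mathrm i\xi_j})$, where
$$A_j=\sum_{i\sim j}\omega_{ij}e^{\mathrm i\xi_i},\qquad\omega_{ij}=y_{ij}\big(\tau^{\ell_i}e^{\mathrm i(\rho_{ij}-x_j)}+\tau^{\ell_j}e^{-\mathrm i(\rho_{ji}-x_i)}\big).$$
Fix $j\ne o$. By stationarity, $A_j^0=\sum_i\omega_{ij}$ is real, and $A_j^0\ge\tau^{\ell_j-1}y_*\sin\nu$.

Applying (3) to the $j$th coordinate vector shows that $A_je^{-\mathrm i\xi_j}$ is within $2\epsilon$ of the ray $[0,\infty)$. Let $u_j=|e^{\mathrm i\xi_j}-1|$. The distance from $e^{-\mathrm i\xi_j}$ to that ray is at least $u_j/2$, so
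$$A_j^0u_j\le4\epsilon+2\sum_{i\sim j}|\omega_{ij}|u_i.\tag{8}$$
Let $U=\max_ju_j(2L)^{-\ell_j}$. Each neighbor $i$ of $j$ satisfies
$$|\omega_{ij}|u_i\le2y_{ij}\tau^{\ell_j-1}(2L)^{\ell_j-1}U.$$
This is immediate if $\ell_i=\ell_j-1$. Otherwise it follows from $\ell_j\le\ell_i\le\ell_j+1$ and $\tau(2L)^2=1$. Substituting in (8) gives
$$u_j(2L)^{-\ell_j}\le\frac{(2L)^{\ell_j-1}\epsilon}{2Y}+\frac U2.$$
Since $u_o=0$, we obtain $U\le(2L)^{R-1}\epsilon/Y$, and hence $u_j\le(2L)^{2R}\epsilon/Y$ for all $j$. Define
$$\mathcal B_t=\{\bar\theta(t)+\xi:\xi_o=0,\ \|\xi\|_\infty\le\nu\}.$$
If $\epsilon\le C^{-R}$ with $C$ large enough, then $\theta^1\in\mathcal B_0$, whatever $\theta^0$ is.

*Step 4: The trajectory follows the path.* On $\mathcal B_t$, every cosine in (7) has argument of modulus at most $\pi/2-2\nu$. Each line has total weight at least $C^{-R}$, and $\sum_{\text{lines}}h_{ij}^2\ge\|h\|_\infty^2/R$ when $h_o=0$. Hence
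$$D^2E_{z(t)}[h,h]\ge\mu\|h\|_\infty^2\quad\text{on }\mathcal B_t,\qquad\text{with }\mu\ge C^{-R}.$$
Enlarge the constant in the theorem so that $\epsilon\le\mu\nu^2\eta/20$, and let $e_t=E_{z(t)}-E_{z(t)}(\bar\theta(t))$. On the boundary of $\mathcal B_t$ we have $e_t\ge\mu\nu^2/2\ge10\epsilon$. At a point of $\mathcal B_t$ satisfying (3),
$$\tfrac\mu2\|\xi\|_\infty^2\le e_t\le DE_{z(t)}[\xi]\le2\epsilon\|\xi\|_\infty,$$
so that
$$\|\xi\|_\infty\le\nu^2\eta/5,\qquad e_t\le\epsilon.\tag{9}$$

Suppose that $\theta^{k-1}\in\mathcal B_{t_{k-1}}$ with $k\ge2$. For a sufficiently fine partition, (9) and uniform continuity place $\theta^{k-1}$ in the interior of $\mathcal B_{t_k}$, with $e_{t_k}\le2\epsilon$. By (4), we have $e_{t_k}\le(2+2\pi)\epsilon<10\epsilon$ along the path to $\theta^k$. This path cannot meet the boundary, so $\theta^k\in\mathcal B_{t_k}$. By induction, (9) holds at $t=1$, which proves Theorem 1. □

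*Proof of Corollary 1.* Choose a closed ball around $\theta^\dagger$ in which it is the only stationary point and the strict minimizer of $\Gamma(\cdot;d^0)$. For small $\eta$, Theorem 1 places $\theta^T$ in this ball, with cost below every value on its boundary. Set $d^k=d^0$ for $k>T$. A connected trajectory then stays in the ball. Summing (5) shows that its gradients tend to zero, so it converges to $\theta^\dagger$. □

## Appendix C: Proof of Theorem 2

Let $\phi$ be the common impedance angle. Fix $s\in[0,1]^n$ with at most one fractional coordinate. Choose a bus $v$ so that the other buses split into a set $S$, on which $s_i=1$, and a set $Z$, on which $s_i=0$. We have
$$E_s(\theta)=-\sum_{\text{lines}}w_{ij}\cos(\theta_{ij}+\psi_{ij}),\qquad w_{ij}e^{\mathrm i\psi_{ij}}=y_{ij}(s_ie^{\mathrm i\phi}+s_je^{-\mathrm i\phi}),$$
with $w_{ij}\ge0$. Discard the lines of weight zero, and write $e_s=E_s-\min E_s$.

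The first lemma gives quadratic growth on the whole torus. It is related to the optimality certificate for synchronization on a single cycle in [14, App. A].

*Lemma 2:* There is a global minimizer $\bar\theta$ of $E_s$ such that, for all $\xi\in\mathbb R^n$,
$$e_s(\bar\theta+\xi)\ge\frac12\sum_{\text{lines}}w_{ij}(1-\cos\xi_{ij}).\tag{10}$$

*Proof.* Put $x_j=\theta_j-\phi$ on $Z$ and $x_j=\theta_j$ elsewhere, and rotate so that $x_v=0$. The cosine on a line from $i\in S$ to $v$ has argument $x_i+\psi$, where
$$\psi=\arg(e^{\mathrm i\phi}+s_ve^{-\mathrm i\phi})\in[0,\phi].$$
On every other line the argument is $x_{ij}$.

The map $x\mapsto-\min\{\operatorname{dist}(x,0),\psi\}$ fixes $0$ and $-\psi$ and does not increase circular distances. Applying it to every coordinate does not increase $E_s$. Hence some global minimizer $\bar\theta$ has all $x_i\in[-\psi,0]$.

Let $r_{ij}=-r_{ji}$ be the real arguments of the cosines at $\bar\theta$. Then $|r_{ij}|\le\psi<\pi/2$, and their sum around any simple cycle is $0$ or $\pm\psi$. Orient each line $l$ so that $r_l\ge0$. By stationarity, $w_l\sin r_l$ is a circulation. It therefore decomposes as $w_l\sin r_l=\sum_{\mathcal C\ni l}J_{\mathcal C}$, where $J_{\mathcal C}>0$ and each $\mathcal C$ is a simple directed cycle with all $r_l>0$. On each such cycle, $\sum_{l\in\mathcal C}r_l=\psi$.

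For $0<r<\pi$, define
$$f(r,\xi)=\frac{\cos r-\cos(r+\xi)}{\sin r}=(1-\cos\xi)\cot r+\sin\xi.$$
If $r,r'>0$ and $r+r'<\pi$, then
$$f(r,\xi)+f(r',\xi')-f(r+r',\xi+\xi')=\frac{\big|e^{\mathrm i(r+\xi)}\sin r'+e^{-\mathrm i(r'+\xi')}\sin r-\sin(r+r')\big|^2}{2\sin r\,\sin r'\,\sin(r+r')}.$$
Indeed, expanding the square shows that the two sides differ by a constant, and both vanish at $\xi=\xi'=0$. Thus $f$ is subadditive. Since $2\psi<\pi$, each cycle in the decomposition satisfies
$$\sum_{l\in\mathcal C}f(2r_l,\xi_l)\ge f(2\psi,0)=0.\tag{11}$$
A line with $r_l>0$ contributes to $e_s(\bar\theta+\xi)$ the amount
$$w_l\sin r_l\,f(r_l,\xi_l)=w_l\sin r_l\,f(2r_l,\xi_l)+\frac{w_l(1-\cos\xi_l)}{2\cos r_l}.$$
By (11), the first terms on the right have a nonnegative sum. A line with $r_l=0$ contributes $w_l(1-\cos\xi_l)$. This proves (10). □

Expanding (10) to second order gives
$$\sum_{\text{lines}}w_{ij}\cos r_{ij}\,h_{ij}^2\ge\frac12\sum_{\text{lines}}w_{ij}h_{ij}^2.\tag{12}$$

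The next lemma finds a band of values in which the solver cannot stop. Its essential feature is that the band does not shrink as $s_v\to0$.

*Lemma 3:* If $\theta$ satisfies (3) for $z=s$ and $e_s(\theta)\le\delta$, then $e_s(\theta)\le11\epsilon$.

*Proof.* Call a line *heavy* if it has an endpoint in $S$. Heavy lines have $w_{ij}\ge g_*$, and every other line of positive weight is incident to $v$. Write $\theta=\bar\theta+\xi$ with $\xi_v=0$. Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, (10) gives
$$\sum_{\text{heavy}}\operatorname{dist}(\xi_i,\xi_j)^2\le\pi^2\delta/g_*.$$
Lift $\xi$ along a spanning tree of each component of the heavy graph, counting isolated buses as components. By the Cauchy–Schwarz inequality, its oscillation on each component is at most $\pi\sqrt{n\delta/g_*}<\rho:=1/25$. Thus
$$\xi=u+\sum_Kb_K\mathbf 1_K,\qquad u_v=0,\qquad\|u\|_\infty\le\rho,$$
where $K$ ranges over the components not containing $v$.

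All lines of positive weight leaving such a $K$ end at $v$. Let
$$W_K=\sum_{j\in K}w_{jv},\qquad A_K=\sum_{j\in K}w_{jv}e^{\mathrm i(r_{jv}+u_j)}.$$
If $u$ were zero, $A_K$ would be real by stationarity, and at least $W_K/2$ by (12) with $h=\mathbf 1_K$. The actual value differs from this by at most $\rho W_K$. Hence $|A_K|\ge W_K/3$, and $|\arg A_K|\le3\rho$ whenever $W_K>0$. Moving this argument from $u$ into $b_K$, we may assume that $A_K\ge W_K/3$ is real and that $\|u\|_\infty\le4\rho$. Then
$$e_s(\theta)=e_s(\bar\theta+u)+\sum_KA_K(1-\cos b_K).\tag{13}$$

Apply the first part of (3) to $h=\sum_K\operatorname{sgn}(\sin b_K)\mathbf 1_K$. Apply the second part to the indicator of the union of the components with $\cos b_K<0$. We obtain
$$\sum_KA_K|\sin b_K|\le2\epsilon,\qquad\sum_KA_K[-\cos b_K]^+\le\epsilon.$$
Since $1-\cos b\le|\sin b|+2[-\cos b]^+$, the sum in (13) is at most $4\epsilon$.

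Since $|e^{\mathrm ib}-1|\le|\sin b|+1-\cos b$, we also have $\sum_KW_K|e^{\mathrm ib_K}-1|\le18\epsilon$. The derivatives of $E_s$ along $h$ at $\theta$ and at $\bar\theta+u$ therefore differ by at most $18\epsilon\operatorname{osc}h$. Taking $h=u$ gives
$$DE_s(\bar\theta+u)[u]\le19\epsilon\cdot8\rho\le7\epsilon.$$

Let $H=\sum w_{ij}\cos r_{ij}\,u_{ij}^2$ and $H_0=\sum w_{ij}u_{ij}^2$, so that $H\ge H_0/2$ by (12). Taylor's theorem at the stationary point $\bar\theta$, with $|u_{ij}|\le8\rho$, gives
$$DE_s(\bar\theta+u)[u]\ge H-4\rho H_0,\qquad e_s(\bar\theta+u)\le\tfrac12H+\tfrac43\rho H_0.$$
Because $16\rho/3<1/4$, it follows that $e_s(\bar\theta+u)\le DE_s(\bar\theta+u)[u]\le7\epsilon$. Together with (13), this proves the lemma. □

*Proof of Theorem 2.* Here $\epsilon=M_B/\kappa\le\delta/35$. We show by induction that $e_{s^k}(\theta^k)\le11\epsilon$. This holds at $k=0$ for every initial point, since $E_0\equiv0$. Definition 3 gives $|E_{s^k}-E_{s^{k-1}}|\le\delta/4$, and hence $|e_{s^k}-e_{s^{k-1}}|\le\delta/2$. By (4),
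$$e_{s^k}(\theta^k)\le11\epsilon+\delta/2+2\pi\epsilon\le\delta.$$
Lemma 3 completes the induction, which continues while the load is held at $d^T$.

For $s=\mathbf 1$, we have $e_s=2\sum g_{ij}(1-\cos\theta_{ij})$. By the lifting argument in Lemma 3, the set $\{e_s\le\delta\}$ lies in the convex set
$$\mathcal B=\{\theta:\theta_n=0,\ \operatorname{osc}\theta<\rho\}.$$
On $\mathcal B$ we have $D^2E_s[h,h]\ge(g_*/n)(\operatorname{osc}h)^2$. Since $\epsilon<g_*/n$, Lemma 1 shows that $\Gamma(\cdot;d)$ is uniformly strongly convex on $\mathcal B$ for $d$ near $d^T$.

Every global solution at $d^T$ has $e_s\le2\pi\epsilon$, so it lies in $\mathcal B$. Thus $d^T$ is regular, and $\theta^*$ is the only stationary point in $\mathcal B$. If $\alpha=0$, this gives $\theta^T=\theta^*$. If $\alpha>0$, the later iterates stay in $\mathcal B$ and satisfy $\nabla\Gamma(\theta^k;d^T)=-2\alpha(\theta^k-\theta^{k-1})$. With $\mu$ the Euclidean modulus of strong convexity, this implies
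$$(2\alpha+\mu)\|\theta^k-\theta^*\|\le2\alpha\|\theta^{k-1}-\theta^*\|.\qquad\square$$

## Appendix D: Proofs of Propositions 1–3

*Proof of Proposition 1.* By compactness of the torus, the global solutions at loads near a regular load lie in the interior of its ball of strong convexity. This proves openness.

Let $\zeta$ be the vector of complex marginal costs at the generation levels determined by $(\theta,d)$. Convexity of the costs gives
$$\Gamma(\theta';d)-\Gamma(\theta;d)\ge E_\zeta(\theta')-E_\zeta(\theta),\qquad\nabla\Gamma(\theta;d)=\nabla E_\zeta(\theta).\tag{14}$$
At a balanced load and $\theta=0$, the vector $\zeta$ is a positive multiple of $\mathbf 1$. Then $E_\zeta$ has the unique, nondegenerate minimizer $0$, so $0$ is the unique global solution. For nearby $(\theta,d)$, the functions $E_\zeta$ are uniformly strongly convex on a fixed ball around $0$, and (14) transfers this property to $\Gamma$. Hence balanced loads are regular.

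Along a path of regular loads, let $e$ denote the optimality gap. By compactness, there are $\delta',\mu>0$ such that $\|\nabla\Gamma\|^2\ge\mu e$ wherever $e\le2\delta'$. If $e_k(\theta^{k-1})\le2\delta'$, then (5) gives
$$e_k(\theta^k)\le q\,e_k(\theta^{k-1}),\qquad q=\frac{4\alpha}{4\alpha+\mu}<1.$$
If successive gap functions differ by at most $(1-q)\delta'$, the bound $e_k(\theta^k)\le\delta'$ is preserved. Once the load is held fixed, the gap tends to zero. □

*Proof of Proposition 2.* In both cases, $\lambda(d^k)=P^k$, and $E_{P^k}$ equals, up to a constant,
$$U_k(\theta)=\sum_{\text{lines}}g(P_i^k+P_j^k)(1-\cos\theta_{ij}).$$
By (14), the unique global solution is $0$. Apply Lemma 1 with $\kappa=1$, $B=0$, and $\epsilon=M_0$. The smallest line weight $w^k$ is at least $10nM_0$, and the largest is at most $nw^k/40$.

At the load $(\Lambda\mathbf 1,0)$, all partial derivatives of $\Gamma$ at $\vartheta$ are equal by symmetry. They sum to zero, so $\vartheta$ is stationary. The second derivative of $U$ along $h$ at $\vartheta$ is at least $10M_0\cos(2\pi/n)(\operatorname{osc}h)^2$. By Lemma 1, $\Gamma$ is strongly convex near $\vartheta$. Condition (N2) holds because $4\pi/n<\pi/4$. This proves the first claim.

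Let $\Omega$ be the set on which the $n$ consecutive angle differences lie in $(-\pi/2,\pi/2)$ and sum to $2\pi$. The function $U_k$ is convex on $\Omega$ and is at least $w^k$ on its boundary. Also,
$$U_k(\vartheta)\le\frac{2\pi^2}{40}w^k<\frac{w^k}2.$$
For $\theta^k\in\Omega$, convexity and (3) give $U_k(\theta^k)\le w^k/2+\pi nM_0$, since $\operatorname{osc}(\theta^k-\vartheta)\le\pi n$. The same bound holds at the initial point $\vartheta$. By (4), along the next solver path,
$$U_{k+1}\le1.1\Big(\frac{w^{k+1}}{1.8}+\pi nM_0\Big)+2\pi M_0<w^{k+1}.$$
The trajectory therefore never leaves $\Omega$. □

*Proof of Proposition 3.* Join $N$ rings of 42 buses at one common bus. Use identical resistive lines of conductance $g$, the costs of Section IV-B, and $Q=0$. Let $\Lambda=5nM_0/g$ and $P^k=\Lambda\mathbf 1+\kappa s^k$. The staggered schedule raises the common bus first and then completes the rings one at a time. Take $\kappa$ as in Theorem 2 with $B=\Lambda$. Hold the peak long enough, then return slowly and proportionally to $\Lambda\mathbf 1$. By Theorem 2 and Proposition 1, every trajectory converges to the global solution.

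At any time, at least $N-1$ rings have a common weight $w\ge10nM_0$ on their 40 lines away from the common bus, and weight at least $w$ on their other two lines. For each of $N-1$ such rings, prescribe a winding number in $\{-1,0,1\}$ and restrict its line angles to $[-\pi/2,\pi/2]$. Leave the last ring free, and minimize $\Gamma$ over the resulting compact set.

The angle differences of distinct rings are independent variables. Define $U$ as in the preceding proof. A restricted ring on the boundary of its region contributes at least $w$ to $U$. Spreading its winding evenly over the 40 lines contributes less than $w/2$. Since $w/2>2\pi M_0$, Lemma 1 shows that this replacement lowers $\Gamma$. The minimizer is therefore interior, so it is a local solution. The $3^{N-1}$ choices of winding numbers give distinct local solutions. □
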